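# The Price of Imbalance in Contrastive Learning: From an Exponential Width Barrier to Pruning with Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is often applied to data in which some features are much rarer than others. Recent theory for the sparse coding model suggests that a constant imbalance costs a polynomial factor in width, and that masking small neurons repairs the damage. We show that, for the kind of training scheme used in that theory, the cost is exponential and masking does not reduce it. Starting from small random weights, a network of width $m$ stays blind for all time to every feature that is rarer, by any constant factor, than the $O(\log m)$ most frequent ones. This holds for every masking rule and every pruning ratio. We then prove that resetting the pruned neurons removes the barrier. For every positive pruning ratio, stochastic gradient descent on InfoNCE learns the $m$ most frequent features with exactly $m$ neurons in polynomial time. It gives them asymptotically equal magnitudes even under polynomial imbalance. Together, the results give an exponential separation between pruning with and without resets.

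## 1 Introduction

Contrastive learning trains an encoder to match two views of one sample and to distinguish them from other samples. Since it needs no labels, it is run on uncurated data, whose feature frequencies are typically long-tailed. The usual remedies for imbalance, re-weighting and re-sampling, require labels. Pruning does not, and it improves tail accuracy in experiments (Jiang et al., 2021).

The theory of this problem uses the sparse coding model with $d$ features. Wen and Li (2021) showed that width $d^{1.01}$ suffices when the features are equally frequent. Liao et al. (2026) introduced a frequency ratio $\rho$. They argued that a fraction $d^{-\rho^2}$ of the neurons specializes in each feature, that minority neurons have smaller magnitudes, and that masking these neurons strengthens them. They left open how the outcome depends on the pruning ratio and the pruning scheme.

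This leaves two basic questions. How much width does imbalance force? Which kinds of pruning remove that cost? We study both for the bilateral ReLU encoder and InfoNCE update of those papers, and make three **contributions**.

**First, any constant imbalance forces exponential width, with or without masking.** We consider runs that start from small weights and raise the activation thresholds during a warm-up. Activating on a feature that is rarer than $k$ others by a factor $\rho>1$ then requires width $e^{\Omega(k)}$. The bound holds for all time and for arbitrary adaptive masks. It overturns the polynomial prediction above.

**Second, a small neuron signals redundancy rather than rarity.** With enough negatives, InfoNCE with weight decay gives every represented feature nearly the same total squared norm, whatever its frequency. Small neurons are therefore those that share a feature with other neurons.

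**Third, pruning with resets needs only one neuron per feature.** If pruned neurons are reinitialized and trained behind the mask, width $m$ learns the $m$ most frequent features. The result is end-to-end for minibatch SGD, permits ties between frequencies, and holds at every positive pruning ratio.

### 1.1 Related Work

**Imbalance in Self-Supervised Learning:** Liu et al. (2022) explain robustness to imbalance in a linear model with three classes. Nguyen et al. (2026) describe optimal contrastive representations of imbalanced classes. These works study optima. Our setting, the three-stage threshold schedule, and the masked forward pass with an unmasked update come from Wen and Li (2021) and Liao et al. (2026).

**Feature Learning with Unequal Signals:** Small initialization can align neurons with too few directions (Boursier and Flammarion, 2025), and our lower bound quantifies an effect of this kind. In Gaussian regression, earlier sufficient conditions were exponential in the ratio of signal strengths. Ren et al. (2025) removed that dependence for activations of information exponent above two, with logarithmic overparameterization. Chen et al. (2025) prove feature recovery for sparse autoencoders with controlled biases.

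**Neuron Resets:** Resets are widely used in practice (Sokar et al., 2023; Bricken et al., 2023; Dohare et al., 2024). The closest positive result is by Ge et al. (2021), who decompose orthogonal tensors at polynomial width by reinitializing small components. We borrow their deflation idea: a fresh neuron sees only the signal that has not been fitted. Farias and Jozefiak (2025) separate resets from regularized gradient descent for one ReLU with an adversarial target. De Castro et al. (2026) prove global convergence for a particle method with births and deaths. To our knowledge, no earlier work proves an exponential saving in width from resets.

## 2 Problem Formulation and Algorithm

**Model Architecture.** The encoder is $f=(h_1,\dots,h_m)$, where
$$h_i(x)=\mathrm{BReLU}_{b_i}(\langle w_i,x\rangle),\qquad \mathrm{BReLU}_b(s)=(s-b)_+-(-s-b)_+ .$$
This is the encoder of Liao et al. with one token and identity value matrix.

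**Contrastive Learning Framework.** A sample consists of an anchor $x$, a positive $y_0$, and negatives $y_1,\dots,y_N$ in $\mathbb R^{d_1}$. Given a set $\mathcal P$ of masked neurons, the logits are the probability vector
$$\ell_s\propto\exp\Big(\sum_{i\notin\mathcal P}h_i(x)h_i(y_s)\Big),\qquad 0\le s\le N .$$
The InfoNCE loss is $-\log\ell_0$. We take temperature one, which amounts to rescaling the weights. As in the cited papers, gradients are stopped on the $y_s$ and biases follow a schedule. Every neuron, masked or not, is updated by
$$w_i^+=(1-\eta\lambda)w_i+\eta(G_i+e_i),\tag{1}$$
$$G_i=\mathbb E\big[c_i\,\mathbf 1\{|\langle w_i,x\rangle|>b_i\}\,x\big],\qquad c_i=h_i(y_0)-\sum_{s=0}^N\ell_sh_i(y_s).$$
Here $e_i$ is the error from replacing the expectation by an average over a fresh batch. A run is *$\epsilon$-accurate* if $\|e_i\|\le\epsilon\|w_i\|$ throughout. Exact gradients have $e_i=0$.

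**Pruning Algorithm.** Algorithm 1 uses the noise level $\sigma$ and the constant $\delta$ of Section 3.2. Put $\Lambda=\log(1/\lambda)$ and $\mu_0=\lambda d^{-\delta}$. Unless a stage prescribes otherwise, biases follow
$$b_i^+=\max\big\{\tfrac12\|w_i^+\|,\ (1-\eta\lambda+\eta\mu_0)b_i\big\}.\tag{2}$$

> **Algorithm 1: Magnitude Pruning with Resets**
>
> **Require:** pruning ratio $\alpha$ and stage length $T$.
>
> Set $\mathcal P=[m]$. While $\mathcal P\ne\emptyset$, perform a round:
> 1. **Reset.** Draw $w_i\sim\mathcal N(0,I)$ independently for $i\in\mathcal P$.
> 2. **Stage 1.** Take $T$ steps of (1), with $b_i=0$ for $i\in\mathcal P$.
> 3. **Stage 2.** Take $T$ steps, with $b_i=\sigma\|w_i\|$ for $i\in\mathcal P$.
> 4. **Stage 3.** For $i\in\mathcal P$, rescale $w_i$ to norm $d^{-1/2}$ and set $b_i=\|w_i\|/2$. Set $\mathcal P=\emptyset$ and take $T$ steps.
> 5. **Prune.** While $|\mathcal P|<\alpha m$ and the smallest unmasked neuron has $\|w_i\|^2\le3\Lambda$, add it to $\mathcal P$ and take $T$ steps.

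## 3 Theoretical Analysis

### 3.1 Key Insights

**(K1). Frequent features capture every neuron.** While the network is small, the logits are nearly uniform and masks have almost no effect. Frequencies enter the exponents of the growth factors, so a constant frequency gap becomes a polynomial gap in the weights. Once thresholds are raised, rare features cannot activate any neuron.

**(K2). The loss equalizes features.** If a feature contributes $a$ to the similarity of a positive pair, its remaining gradient signal is roughly $\min\{p,e^{-a}\}$, where $p$ is its frequency. Weight decay balances this signal at $a\approx\log(1/\lambda)$, independently of $p$.

**(K3). Resets turn duplicates into new features.** By (K2), magnitude pruning removes duplicates, and represented features exert little pull on a reset neuron. That neuron therefore learns the most frequent missing feature.

### 3.2 Assumptions

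**Assumption 3.1 (Sparse Coding Model).** The dictionary $M=[M_1,\dots,M_d]\in\mathbb R^{d_1\times d}$ has orthonormal columns. The latent $z\in\{0,\pm1\}^d$ has independent symmetric coordinates with $\Pr(z_j\ne0)=p_j$, where $p_1\ge\dots\ge p_d>0$. Let $z^0=z$, and let $z^1,\dots,z^N$ be independent copies. Then
$$x=Mz+\xi,\qquad y_s=Mz^s+\xi_s,$$
with independent $\mathcal N(0,\sigma^2I)$ noises.

**Assumption 3.2 (Parameters).** For constants $\delta,C_0>0$, as $d\to\infty$,
$$p_1=o(\sigma^2),\qquad \sum_jp_j=o(\log d),\qquad d^{2\delta}\sigma p_1\le\lambda\le p_1 .$$
Moreover, $N\ge1/\lambda$, $\eta\le1$, and $d_1,N,1/\eta\le d^{C_0}$.

With $\delta=0.004$, this includes the regime of Liao et al.: $p_j=\epsilon_j\log\log d/d$, $\sigma^2=\sqrt{\log d}/d$, and $d^{-1.49}\le\lambda\le d^{-1.01}$.

Both assumptions hold throughout, and $d$ is sufficiently large. We complete the $M_j$ to an orthonormal basis, write coordinates in that basis, and set $p_j=0$ for $j>d$.

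### 3.3 Formal Theoretical Results

#### 3.3.1 Contrastive Learning without Resets

**Definition 3.1.** Let $0<\beta\le1$ and $0<\mu\le p_1$. A run of (1) is *reset-free* with parameters $(T_0,\beta,\mu)$ if it has the following form.

1. The initial weights are independent $\mathcal N(0,\sigma_0^2I)$. During the warm-up $t<T_0$, the masks and the biases $b_i\in[0,\|w_i\|]$ are arbitrary functions of the history. At time $T_0$, each neuron may be rescaled.
2. For $t\ge T_0$, we have $b_i\ge\beta\|w_i\|$ and $b_i^+\ge(1-\eta\lambda+\eta\mu)b_i$. Masks are arbitrary. More generally, $(\ell_s)$ may be any probability vector depending on the history, the sample and its latents.

Nondecreasing biases satisfy the second inequality with $\mu=\lambda$. The freedom in $(\ell_s)$ also covers temperature schedules and re-weighting of negatives.

**Theorem 3.1 (Exponential Width Barrier).** Fix $\rho>1$ and suppose $d_1\ge(d/\sigma^2)^{6\rho/(\rho-1)}$. There is a constant $C$ with the following property. Let $k\in[d]$ and $\mathcal T=\{j\in[d]:p_j\le p_k/\rho\}$. Consider an $\epsilon$-accurate reset-free run of any width $m$, with
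$$m\sigma_0^2,\ \epsilon\ \le\ (d\,e^{\eta p_1T_0})^{-C}.$$
With probability at least $1-me^{-k}$ over the initialization, the following hold for all $i\in[m]$ and $j\in\mathcal T$.

(a) For all $t\le T_0$, $|\langle w_i^{(t)},M_j\rangle|\le\sigma^2\|w_i^{(t)}\|$.

(b) Suppose also that
$$\mu\beta\ \ge\ \sigma p_1\min\{\beta^{-2},\,d-|\mathcal T|\}\log^6d.\tag{3}$$
Then $|\langle w_i^{(t)},M_j\rangle|\le b_i^{(t)}/(4\log^2d)$ for all $t\ge T_0$. At any such time, every $z$ supported on at most $\log^2d$ features of $\mathcal T$ satisfies
$$\Pr_\xi\big[f(Mz+\xi)\ne0\big]\le2m\,e^{-\beta^2/(4\sigma^2)}.$$

**Remark 1:** For a warm-up with $\eta p_1T_0=O(\log d)$, as in Wen and Li, the required initialization scale and accuracy are inverse polynomial in $d$ and $m$. Condition (3) holds for constant $\beta$ and $\mu\ge\mu_0$. With exact gradients, the theorem covers the first round of Algorithm 1 followed by any masking without resets. There the initial scale is irrelevant by homogeneity.

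The bias rule of Liao et al. multiplies $b_i$ by at least $1+\eta/d$, which allows $\mu=1/d$. With $\log^2d$ majority features, (3) then permits $\beta=\sigma\log^9d$, and every polynomial width fails.

**Remark 2:** The polynomial count of specialized neurons in Liao et al. rests on their Theorem D.1(a). It asserts that every feature acquires a strongly aligned neuron while the network is still small. Part (a) rules this out for one token, sufficiently small initialization and a sufficiently large polynomial $d_1$. Two steps of their argument explain the discrepancy. The proof of their Lemma B.2(c) treats $e^{-d^{1-a}}$, with $a<1$, as $1$. The proof of their Theorem C.1(b) replaces an exponential growth factor by its linearization.

#### 3.3.2 Contrastive Learning with Pruning and Resets

Let $T=\lceil d^{C_1}/\eta\rceil$ and $\epsilon=d^{-C_2}$, where first $C_1$ and then $C_2$ is chosen large. The three lemmas below concern $\epsilon$-accurate runs. Put
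$$q_0=\prod_j(1-p_j),\qquad \Lambda_-=\Lambda-\log(128/q_0)=(1-o(1))\Lambda,\qquad \zeta=\frac{\sigma}{d^7d_1}.$$

**Definition 3.2.** The unmasked network is *$\theta$-pure* if each of its neurons has the form
$$w_i=\pm r_iM_{j(i)}+v_i,\qquad v_i\perp M_{j(i)},\quad \|v_i\|\le\theta r_i,\quad b_i=\tfrac12\|w_i\|,$$
with $r_i>0$ and $p_{j(i)}\ge d^\delta\lambda/2$, and if every *mass* $a_j=\frac14\sum_{i:j(i)=j}r_i^2$ is at most $\Lambda+3$. Let $J$ be the set of represented features $j(i)$. The network is *settled* if it is $(4\epsilon/\mu_0)$-pure and $a_j\ge\Lambda_--1$ for all $j\in J$. The empty network is settled.

Stage 1 finds the most frequent missing features, and Stage 2 selects one of them.

**Lemma 3.1 (Stage 1).** Suppose a round starts with a settled network and $p_*:=\max_{j\notin J}p_j\ge d^\delta\lambda$. Let $U=\{j\notin J:p_j\ge(1-\zeta)p_*\}$. Outside an event of probability $O(d^{-4})$, a given reset neuron $w$ ends Stage 1 with an index $j\in U$ such that
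$$|w_k|\le(1-d^{-6})|w_j|\quad(k\in U\setminus\{j\}),\qquad |w_k|\le\sqrt\epsilon\,|w_j|\quad(k\notin U).\tag{4}$$

**Lemma 3.2 (Stage 2).** In the same setting, a neuron satisfying (4) ends Stage 2 with $|w_k|\le\sqrt\epsilon\,|w_j|$ for all $k\ne j$.

Stage 3 brings all masses to the same level.

**Lemma 3.3 (Stage 3: Equalization).** A $\sigma$-pure network with $a_j\ge d^{-2}$ for all $j\in J$ keeps its assignment $j(\cdot)$ and is settled after $T$ steps. A settled network remains settled.

**Theorem 3.2 (One Neuron per Feature).** Let $m\le d$, $p_m\ge d^\delta\lambda$ and $\alpha\in(0,1]$. For every constant $A$, there are polynomial choices of $T$ and the batch size for which the following holds with probability $1-O(d^{-2})$. Algorithm 1 stops after at most $m$ rounds. There are distinct features $j(1),\dots,j(m)$ and signs $\varsigma_i$ such that:

(a) $p_{j(i)}\ge(1-d^{-7})p_l$ for every $i$ and every unselected feature $l$.

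(b) $\big\|w_i/\|w_i\|-\varsigma_iM_{j(i)}\big\|\le d^{-A}$ and $\|w_i\|^2=(4+o(1))\Lambda$.

(c) With probability $1-d^{-\omega(1)}$ over a fresh input, for all $i$,
$$h_i(x)=(1+o(1))\,\varsigma_i\sqrt\Lambda\,z_{j(i)}.$$

The same holds with exact gradients.

**Remark 3:** For $m=d$, the encoder outputs the latent code up to a signed permutation and an asymptotically common scale. At the noise level of Liao et al., the ratio $p_1/p_m$ may be $d^{c}$ for any constant $c<1/2$.

**Corollary 3.1 (Separation).** Let $p_1=\log\log d/d$, $\sigma^2=\sqrt{\log d}/d$ and $\lambda=d^{-1.49}$. Compare Algorithm 1, at any $\alpha>0$, with the runs of Theorem 3.1 having $\beta=1/2$ and $\mu\ge\mu_0$.

(a) Suppose half of the features have frequency $p_1$ and half have frequency $p_1/\rho$. Algorithm 1 learns all of them at width $d$. With high probability, a reset-free run of width at most $\exp\big(d/(20\sqrt{\log d})\big)$ maps a minority input $\pm M_j+\xi$ to zero.

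(b) Suppose $p_j=p_1j^{-c}$ with $0<c\le0.48$, and $2\le m\le d$. Algorithm 1 learns $m$ features. With probability at least $1-1/m$, a reset-free run is blind, in the sense of Theorem 3.1(b), to all but $O(\log m)$ features.

*Proof.* Apply both theorems with $\delta=0.004$. Take $k=d/2$ in (a). Take $\rho=2^c$ and $k=\lceil2\log m\rceil$ in (b). ∎

## 4 Limitation

Theorem 3.1 concerns the schedules in Definition 3.1 and a large polynomial ambient dimension. It does not cover networks that stay linear until the loss has fallen, or biases that decay as fast as the weights. Such methods may also avoid the barrier. Part (b) permits thresholds near the noise level only when there are few majority features.

Both theorems assume one token and an orthonormal dictionary. The polynomial exponents are not optimized. We report no experiments, and our results do not dispute the empirical benefits of masking in deep networks.

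## 5 Conclusion

For the training schemes studied here, imbalance harms contrastive learning by assigning every neuron to frequent features before the loss can react. Masking cannot undo this assignment at any ratio. The loss does, however, make redundant neurons small, and resetting them reduces the required width from exponential to one neuron per feature. Overcomplete dictionaries and trained attention are natural next cases.

## Appendix A: Overview and Proof Sketch

Appendix B states the common estimates. Appendix C proves Theorem 3.1. Its main tool compares the growth of a small coordinate with that of any other coordinate, uniformly over thresholds.

Appendices D–F treat the three stages and prove Theorem 3.2. Sign symmetry makes the update diagonal around a pure network, and a swapping argument measures the remaining signal of each feature. The proof of Lemma 3.3 does not use Lemmas 3.1 and 3.2, so those two proofs may assume that the unmasked network stays settled. Appendix G proves the auxiliary lemmas.

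## Appendix B: Notations and Lemmas

Let $L=\log^2d$. Assumption 3.2 gives
$$\sigma\le d^{-2\delta},\quad d^{-C_0}\le\lambda\le p_1\le\sigma^2,\quad \Lambda=\Theta(\log d),\quad q_0=d^{-o(1)},\quad L^3\sigma p_1=o(\mu_0).$$
Exponents written $O(1)$ depend only on $C_0$ and $\delta$.

An event is *negligible* if it has probability $d^{-\omega(1)}$. A sample gradient has norm at most $2\|w_i\|\|x\|\max_s\|y_s\|$, so its second moment is at most $d^{O(1)}\|w_i\|^2$. By Cauchy–Schwarz, negligible events contribute $d^{-\omega(1)}\|w_i\|$ to $G_i$, and we absorb such terms into the other errors. The event that some latent has more than $L$ nonzero entries is negligible.

**Smoothed activation.** Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. For $B\ge0$ define
$$F(s)=\mathbb E\,\mathrm{BReLU}_B(s+Z),\qquad P(s)=F'(s)=\Pr(|s+Z|>B),\qquad \psi=FP .$$

**Lemma B.1.** The functions $F$ and $\psi$ are odd. The function $P$ is even, $1$-Lipschitz, and nondecreasing on $[0,\infty)$. Moreover,
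$$P^2\le\psi'\le2P^2,\qquad 0\le F(s)P'(s)\le s^2/2,\qquad |P'|\le(B+1)P,\qquad |\psi''|\le O(B+1)\,\psi'.$$

For a neuron $(w,b)$, put $u=w/(\sigma\|w\|)$, $B=b/(\sigma\|w\|)$ and $S=\sum_ju_jz_j$. Define
$$\kappa=\sigma^2\,\mathbb E[F(S)P'(S)],\qquad \Gamma_j=\frac12\int_{-1}^1\mathbb E\,\psi'(S-u_jz_j+tu_j)\,dt,\qquad \bar\nu=\sum_j\frac{p_j\Gamma_jw_j^2}{\|w\|^2}.$$

**Lemma B.2 (Positive-pair gradient).** We have
$$\mathbb E\big[h(y_0)\mathbf 1\{|\langle w,x\rangle|>b\}x_j\big]=(\kappa+p_j\Gamma_j)w_j .$$
Also $P(0)^2\le\Gamma_j\le2$, $\ 0\le\kappa\le\frac12\max_{j:w_j\ne0}p_j$, and $\bar\nu=\sigma^2\mathbb E[S\psi(S)]$.

**Pure networks.** Negating a neuron leaves the logits unchanged and negates its update, so we take all signs in Definition 3.2 to be $+$. A superscript $\circ$ refers to the network with $v_i=0$ and $b_i=r_i/2$. Its logits $\ell^\circ$ depend only on the coordinates in $J$.

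Reflecting one coordinate in all of $x,y_0,\dots,y_N$ preserves both their law and $\ell^\circ$. We call this *reflection symmetry*. The noiseless logits are $\hat\ell_s\propto\exp(\sum_{j\in J}a_jz_jz_j^s)$.

**Lemma B.3.** For a $\theta$-pure network with $\theta\le\sigma$, the following hold outside a negligible event. All noise coordinates are at most $\sigma L$ in absolute value. For each $y=Mz'+\xi'$ among $x,y_0,\dots,y_N$, an unmasked neuron with $j(i)=j$ fires exactly when $z'_j\ne0$, and
$$h_i(y)=r_i|z_j'|\big(z_j'/2+\xi_j'+O(L\theta)\big).$$
Finally, $\ell_s=(1+O(L^3\theta))\ell_s^\circ$ and $\ell_s^\circ=(1+o(1))\hat\ell_s$, uniformly in $s$.

**Lemma B.4 (Remaining signal).** For $j\in J$, let $D_j=\mathbb E\big[|z_j|\sum_s\hat\ell_s(1-z_jz_j^s)\big]$. Then
$$\frac{q_0}{16}\min\{p_j,e^{-a_j}\}\le D_j\le8\min\{p_j,e^{-a_j}\}.$$
Moreover, $\hat q:=\mathbb E[1-\hat\ell_0]\ge q_0/2$ and $\mathbb E[(1-\hat\ell_0)z_j^2]\le p_j\hat q$.

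## Appendix C: Theorem 3.1

### C.1 Useful Lemma

**Lemma C.1.** For each $\gamma>0$ there is $C_\gamma$ such that, for large $d$, the following holds. If $b\le\|w\|$ and $|w_j|\le d^{-1/4}\sigma^2\|w\|$, then for every $l\ne j$,
$$\Gamma_j\le(1+\gamma)\Gamma_l+C_\gamma\bar\nu/\sigma^2.$$

### C.2 Proof of Theorem 3.1(a)

Write $g=w_i^{(0)}/\sigma_0$. The conditions
$$\tfrac12\sqrt{d_1}\le\|g\|\le2\sqrt{d_1},\qquad \max_{j\le d}|g_j|\le2\sqrt d,\qquad |g_l|\ge\tfrac14\ \text{ for some }l\le k$$
fail with probability at most $e^{-\Omega(d_1)}+2de^{-2d}+5^{-k}\le e^{-k}$. Assume they hold for every neuron.

*The logits are nearly uniform.* Put $Q=de^{\eta p_1T_0}$, so that $\eta T_0\le Q^{O(1)}$. Let $W$ be the weight matrix. For every mask,
$$\sum_s\Big|\ell_s-\frac1{N+1}\Big|\le2\|W\|_F^2\|x\|\max_s\|y_s\| .$$
Under uniform logits the negatives contribute zero, because $h(y_s)$ is centered and independent of $x$. With $q=N/(N+1)$, Lemma B.2 gives, for each neuron,
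$$w_j^+=\big(1-\eta\lambda+\eta q(\kappa+p_j\Gamma_j)\big)w_j+\eta e_j',\qquad \|e'\|\le\big(\epsilon+d^{O(1)}\|W\|_F^2\big)\|w\|.$$
For large $C$, induction over the warm-up gives $\|w^{(t)}\|\le e^{3\eta p_1t}\|w^{(0)}\|$ for all neurons, and $\|e'\|\le\epsilon'\|w\|$ with $\epsilon'=Q^{O(1)-C}\le p_1/2$.

*Removing the common growth.* Fix a neuron. Let $\tilde w^{(t)}$ be $w^{(t)}$ divided by $\sigma_0\prod_{s<t}(1-\eta\lambda+\eta q\kappa^{(s)})$. Put $\eta_s=\eta q/(1-\eta\lambda+\eta q\kappa^{(s)})\le2\eta$, and
$$\Pi_j=\prod_{s<t}(1+\eta_sp_j\Gamma_j^{(s)}),\qquad \bar\Pi=\prod_{s<t}(1+\eta_s\bar\nu^{(s)}).$$
Since $\|\tilde w^{(t)}\|\le Q^5\|g\|$, the normalized errors sum to at most $1/8$ for large $C$. All factors of $\Pi_j$ are at least one, so $|\tilde w_j^{(t)}/\Pi_j-g_j|\le1/8$.

Projecting $\tilde w^+$ onto $\tilde w$ gives $\|\tilde w^+\|\ge(1+\eta_s\bar\nu-2\eta\epsilon')\|\tilde w\|$. Hence $\|\tilde w^{(t)}\|\ge\bar\Pi\|g\|/2$. For $j\in\mathcal T$ and the index $l$ above, we obtain
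$$|\tilde w_j^{(t)}|\le3\sqrt d\,\Pi_j,\qquad \Pi_l\le8\|\tilde w^{(t)}\|,\qquad \bar\Pi\le4\|\tilde w^{(t)}\|/\sqrt{d_1}.\tag{5}$$

*Induction.* We show that $|w_j|\le d^{-1/4}\sigma^2\|w\|$ at time $t$, given that this holds at all earlier times. Let $\vartheta=(1-1/\rho)/3$, so that $p_j\le(1-3\vartheta)p_l$. Lemma C.1 with small $\gamma$, together with $p_j=o(\sigma^2)$, gives at all earlier times
$$p_j\Gamma_j\le(1-2\vartheta)p_l\Gamma_l+o(\bar\nu).$$
All these rates are $o(1)$, so taking logarithms gives $\Pi_j\le\Pi_l^{1-\vartheta}\bar\Pi^{\vartheta}$. By (5) and the hypothesis on $d_1$,
$$\frac{|w_j^{(t)}|}{\|w^{(t)}\|}\le24\sqrt d\,d_1^{-\vartheta/2}\le\frac{24\sigma^2}{\sqrt d}\le d^{-1/4}\sigma^2.\qquad∎$$

### C.3 Proof of Theorem 3.1(b)

Let $\pi=p_1\min\{\beta^{-2},d-|\mathcal T|\}$. Condition (3) reads $\mu\beta\ge L^3\sigma\pi$. Since $\mu\le p_1\le\pi$, it implies $\beta\ge L^3\sigma$.

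Fix a neuron. By (a), $\max_{j\in\mathcal T}|w_j|\le b/(4L)$ at time $T_0$. Suppose this holds at some time $t\ge T_0$.

Outside a negligible event, every latent has at most $L$ nonzero entries, and every noise has inner product with $w$ at most $\sigma L\|w\|\le b/4$ in absolute value. Then $|c_i|\le2L\|w\|$, whatever the logits are. The features in $\mathcal T$ contribute at most $b/4$ to $\langle w,x\rangle$, so firing on $x$ requires
$$\Big|\sum_{l\notin\mathcal T}w_lz_l\Big|>b/2 .$$
Chebyshev's inequality and a union bound show that this event has probability at most $4\pi$. For $j\in\mathcal T$ it is independent of $x_j$, and $\mathbb E|x_j|\le2\sigma$. Therefore
$$|\langle G_i+e_i,M_j\rangle|\le17L\sigma\pi\|w\|\le17\mu b/L^2\le\mu b/(4L).$$
It follows that $|w_j^+|\le(1-\eta\lambda+\eta\mu)b/(4L)\le b^+/(4L)$, which closes the induction.

For the stated $z$, we have $|\langle w,Mz\rangle|\le b/4$. Firing thus requires $|\langle w,\xi\rangle|>\frac34\beta\|w\|$. A Gaussian tail bound and a union bound over neurons finish the proof. ∎

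## Appendix D: Proof of Lemma 3.1

Let $q=\mathbb E[1-\ell_0^\circ]$ at the current step. Lemmas B.3 and B.4 give $q=(1+o(1))\hat q\ge d^{-o(1)}$. Replacing $\ell$ by $\ell^\circ$ changes the gradient of a masked neuron by at most $d^{O(1)}\epsilon\|w\|$. With zero bias, the resulting gradient is $Hw$, where
$$H=\mathbb E\Big[x\Big(y_0-\sum_s\ell_s^\circ y_s\Big)^{\!\top}\Big].$$
Reflection symmetry makes $H$ diagonal. For $j\notin J$, independence gives $H_{jj}=qp_j$.

Now let $j\in J$. On the event $z_j=0$, $|x_j|\le1/2$, negating $x_j$ alone preserves $\ell^\circ$. This event therefore contributes zero to $H_{jj}$, and the rest of $\{z_j=0\}$ is negligible. On $\{z_j\ne0\}$, Lemma B.3 gives the contribution $(1+o(1))D_j+O(L\sigma p_1)$. Since $a_j\ge\Lambda_--1$, Lemma B.4 yields
$$|H_{jj}|\le\lambda d^{o(1)}=o(qp_*).\tag{6}$$

Divide the neuron by $1-\eta\lambda+\eta qp_*$ at each step. Apart from the error, each coordinate is then multiplied by a number in $(0,1]$. This number is $1$ for a missing feature $j_*$ of frequency $p_*$, and at most $1-\eta q\zeta p_*/2$ outside $U$. If $g$ is the reset value, the final normalized neuron is
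$$(\Pi_kg_k)_k+O\big(d^{C_1+O(1)}\epsilon\|g\|\big),$$
where the $\Pi_k>0$ are the products of these multipliers. We have $\Pi_{j_*}=1$, and $\Pi_k\le e^{-d}$ outside $U$ when $C_1$ is large.

Masked neurons do not affect the unmasked trajectory, so $(\Pi_k)$ is independent of $g$. Also, $\log|g_k|$ has bounded density. With probability $1-O(d^{-4})$, we therefore have $|g_{j_*}|\ge d^{-4}$ and $\|g\|\le2\sqrt{d_1}$, and no ratio $|\Pi_kg_k|/|\Pi_lg_l|$ with distinct $k,l\in U$ lies in $[1-2d^{-6},1]$. Let $j$ maximize $|\Pi_jg_j|$ over $U$. For large $C_2$, (4) follows. ∎

## Appendix E: Lemma 3.2

### E.1 Useful Lemma

The next estimate breaks ties between equally frequent features. It is a quantitative instance of the hidden convexity principle of Belkin et al. (2018), with co-occurring features taken into account.

**Lemma E.1.** There is an absolute constant $c>0$ with the following property. Let $B=1$, $j\ne k$, $a=|u_j|>0$ and $R=|u_k|/a\le1$. Then
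$$\Gamma_j-\Gamma_k\ge c\min\{a^2,1/a\}(1-R)-2|p_j-p_k|\,\mathbf 1\{R\ge1/2\}.$$

### E.2 Proof of Lemma 3.2

Consider a step at which (4) holds. Write $w=w'+w_J$, where $w_J$ is the part in the coordinates $J$. By homogeneity assume $\|w'\|=1$, so that $\|w_J\|^2\le d\epsilon$. Define $S,\kappa,\Gamma_k$ from $w'$ with $B=1$, and let $S^s=\langle w',Mz^s\rangle/\sigma$.

Replace $\ell$ by $\ell^\circ$ and integrate out the noise outside $J$. Coordinate $k$ of the gradient becomes
$$\sigma\,\mathbb E\Big[\Big(F(Y_0)-\sum_s\ell_s^\circ F(Y_s)\Big)V_k\Big],\tag{7}$$
where $Y_s=S^s+\langle w_J,y_s\rangle/\sigma$, $X=S+\langle w_J,x\rangle/\sigma$, and
$$V_k=P(X)x_k\quad(k\in J),\qquad V_k=P(X)z_k+\sigma w_kP'(X)\quad(k\notin J).$$
The threshold in (7) is $B=\|w\|=1+O(d\epsilon)$. We have $|F(s)|\le|s|$, and all derivatives of $F$ in $(s,B)$ of positive order are bounded. Setting $B=1$ and expanding to first order in $w_J$ therefore costs at most $d^{O(1)}\epsilon$.

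For $k\notin J$, reflection symmetry makes (7) even in $w_J$. Its value at $w_J=0$ is $q(\kappa+p_k\Gamma_k)w_k$, by independence and Lemma B.2.

For $k\in J$, symmetry leaves only the term linear in $w_k$. The $S^s$ are independent of each other and of the coordinates in $J$, and $\mathbb EF(S^s)=0$. The coefficient of $w_k$ is thus
$$(\mathbb EP(S))^2H_{kk}+\mathrm{Var}(P(S))\,\mathbb E[(1-\ell_0^\circ)x_ky_{0,k}]+\frac{\kappa}{\sigma^2}\,\mathbb E[(1-\ell_0^\circ)x_k^2].$$
The noiseless logits are independent of the noise, and $p_k=o(\sigma^2)$. By Lemmas B.3 and B.4, the last two expectations are $o(q\sigma^2)$ and $(1+o(1))q\sigma^2$, respectively. Also $\mathrm{Var}(P(S))\le\mathbb ES^2\le p_*/\sigma^2$ and $\kappa\le p_*$. With (6), the coefficient is $q\kappa+o(qp_*)$.

We have shown that
$$w_k^+=\big(1-\eta\lambda+\eta q(\kappa+\nu_k)\big)w_k+O(\eta d^{O(1)}\epsilon),$$
where $\nu_k=p_k\Gamma_k$ outside $J$ and $\nu_k=o(p_*)$ on $J$.

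We claim that $\nu_j-\nu_k\ge\zeta p_*$ for all $k\ne j$. For $k\in J$, this follows from $\Gamma_j\ge P(0)^2>0.1$. For $k\notin J$, apply Lemma E.1. Here $d_1^{-1/2}\le a\le1/\sigma$ and $1-R\ge d^{-6}$. Moreover, $R\ge1/2$ forces $k\in U$, and then $|p_j-p_k|\le\zeta$. Thus $\Gamma_j-\Gamma_k\ge(cd-2)\zeta$, and
$$\nu_j-\nu_k\ge p_*(\Gamma_j-\Gamma_k)-2\zeta p_*\ge\zeta p_*.$$

For large $C_2$, the ratios $R_k=|w_k/w_j|$ consequently satisfy
$$R_k^+-\tfrac12\sqrt\epsilon\le\big(1-\tfrac12\eta q\zeta p_*\big)\big(R_k-\tfrac12\sqrt\epsilon\big).$$
This preserves (4), and gives $R_k\le\sqrt\epsilon$ after $T$ steps. ∎

## Appendix F: Lemma 3.3 and Theorem 3.2

### F.1 Proof of Lemma 3.3

Suppose the network is $\theta$-pure with $\theta\le\sigma$. Fix a neuron and let $j=j(i)$.

*The feature direction.* By Lemma B.3, outside a negligible event the neuron fires on $x$ exactly when $z_j\ne0$, and
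$$c_i=r_i\Big[\tfrac12\sum_s\ell_s(z_j-z_j^s)+O(L\sigma)\Big].$$
Multiply by $|z_j|x_j$ and take expectations. The terms $1-z_jz_j^s$ are nonnegative, so replacing $\ell$ by $\hat\ell$ gives
$$\langle G_i,M_j\rangle=r_i\big[(\tfrac12+o(1))D_j+O(L\sigma p_1)\big].$$
Since $a_j\le\Lambda+3$, Lemma B.4 gives $D_j\ge\lambda d^{-o(1)}$. Hence $\mu_0=o(D_j)$, and
$$r_i^+=\big(1-\eta\lambda+(\tfrac12+o(1))\eta D_j\big)r_i.\tag{8}$$

*The other directions.* Reflection symmetry makes $G_i^\circ$ parallel to $M_j$. Outside a negligible event, the neuron fires on the same inputs in both networks, and $|c_i-c_i^\circ|=O(L^3\theta r_i)$. For a unit vector $v\perp M_j$, independence gives $\mathbb E|z_j\langle v,x\rangle|\le2\sigma p_1$. Therefore
$$\|v_i^+\|\le\big[(1-\eta\lambda+o(\eta\mu_0))\theta+2\eta\epsilon\big]r_i .$$
Dividing by (8), we may take
$$\theta^+=(1-\eta\mu_0)\theta+3\eta\epsilon.$$
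Both bounds $\theta\le\sigma$ and $\theta\le4\epsilon/\mu_0$ are preserved, and the second holds after $T$ steps.

The same estimates give $\langle G_i+e_i,w_i\rangle\ge\mu_0\|w_i\|^2$. Thus $\|w_i^+\|\ge(1-\eta\lambda+\eta\mu_0)\|w_i\|$, and rule (2) sets $b_i^+=\|w_i^+\|/2$.

*The masses.* One step changes $a_j$ by $O(p_1\Lambda)=o(1)$. If $a_j\ge\Lambda+2$, then $D_j\le8e^{-2}\lambda<1.1\lambda$, so $a_j$ decreases by (8). Hence $a_j\le\Lambda+3$ is preserved.

If $a_j\le\Lambda_-$, then $D_j\ge8\lambda$, so $a_j^+\ge(1+\eta\lambda)a_j$. Starting from at least $d^{-2}$, the mass reaches $\Lambda_-$ within $O(\log d/(\eta\lambda))\le T$ steps. The bound $a_j\ge\Lambda_--1$ is preserved once it holds. ∎

### F.2 Proof of Theorem 3.2

With batch size $K$, the conditional second moment of $e_i$ is at most $d^{O(1)}\|w_i\|^2/K$. For a large polynomial $K$, Chebyshev's inequality and a union bound make the first $m(m+3)T$ steps $\epsilon$-accurate with probability $1-d^{-2}$. The first $m$ rounds contain at most $m^2$ resets, so the exceptional events of Lemma 3.1 have total probability $O(d^{-2})$. Exclude all these events.

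We show by induction that every round starts with a settled network and strictly enlarges $J$. The first round starts with the empty network. At the start of any round $|J|<m$, so $p_*\ge p_m\ge d^\delta\lambda$.

By Lemmas 3.1 and 3.2, each reset neuron aligns with a feature in $U$, with relative error at most $\sqrt{d_1\epsilon}\le\sigma$. After rescaling, each new feature has mass in $[1/(8d),1/4]$. Lemma 3.3 then shows that Stage 3 ends with a settled network and a larger set $J$.

A pruned neuron carries mass at most $3\Lambda/4$, whereas its feature has mass $(1+o(1))\Lambda$. That feature keeps mass at least $\Lambda/5$. Pruning therefore leaves $J$ unchanged, and the next $T$ steps settle the network again. This completes the induction. Since $|J|\le m$, there are at most $m$ rounds.

At termination, every neuron has $\|w_i\|^2>3\Lambda$. If two neurons shared a feature, one of them would have $\|w_i\|^2\le(2+o(1))\Lambda$. The features $j(i)$ are thus distinct.

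Each feature belonged to $U$ when it was added, which proves (a). Since the network is settled, (b) holds for large $C_2$. Lemma B.3 gives (c). ∎

## Appendix G: Proofs of the Auxiliary Lemmas

### G.1 Proof of Lemma B.1

We have $P'(s)=\varphi(s-B)-\varphi(s+B)$. This gives the monotonicity, the Lipschitz bound, and $|P'(s)|\le|s|/2$. Together with $|F(s)|\le|s|$, it gives $0\le FP'\le s^2/2$. By symmetry, assume $s\ge0$ from now on.

The function $I(t)=\mathbb E(t+Z)_+$ is log-concave, being a convolution of log-concave functions. Since $I'=\Phi$ and $I''=\varphi$, this means $I\varphi\le\Phi^2$. Also $F(s)\le I(s-B)$ and $P(s)\ge\Phi(s-B)$. Hence
$$F(s)\varphi(s-B)\le P(s)^2,\tag{9}$$
and $\psi'=P^2+FP'$ lies in $[P^2,2P^2]$. Since $\varphi/\Phi$ is decreasing, the Mills ratio bound gives $P'/P\le\varphi(B)/\Phi(-B)\le B+1$.

Finally, $\psi''=3PP'+FP''$ and
$$|P''(s)|\le2(s+B)\varphi(s-B)\le\big(4B+2(s-B)_+\big)\varphi(s-B).$$
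The term with $4B$ is controlled by (9). The other term appears only for $t=s-B\ge0$. There $tF(s)\varphi(t)\le t(t+1)\varphi(t)=O(1)$ and $P(s)\ge1/2$. ∎

### G.2 Proof of Lemma B.2

Given $z$, the two views are independent, and $\mathbb E[h(y_0)\mid z]=\sigma\|w\|F(S)$. Gaussian integration by parts gives
$$\mathbb E\big[\mathbf 1\{|\langle w,x\rangle|>b\}x_j\mid z\big]=P(S)z_j+\sigma P'(S)w_j/\|w\|.$$
Conditioning on the other latent coordinates gives $\mathbb E[\psi(S)z_j]=p_ju_j\Gamma_j$. These identities prove both formulas. The bounds follow from Lemma B.1 and $\mathbb ES^2=\sum_jp_ju_j^2$. ∎

### G.3 Proof of Lemma B.3

Outside a negligible event, all latents have at most $L$ nonzero entries, all noise coordinates are at most $\sigma L$ in absolute value, and $|\langle v_i,\xi'\rangle|\le\sigma L\|v_i\|$ for each of the at most $d$ neurons and each noise $\xi'$. Then $|\langle v_i,y\rangle|\le L\theta r_i$. Since $b_i=r_i(1/2+O(\theta))$, the statements on $h_i$ follow.

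Each similarity involves at most $L$ features, each of mass at most $L$. Removing the $v_i$ changes it by $O(L^3\theta)$. Removing the noise changes it by a further $O(L^3\sigma)=o(1)$. Exponentiating gives the claims on the logits. ∎

### G.4 Proof of Lemma B.4

Write $\hat\ell_s=\omega_s/\sum_r\omega_r$, where
$$\omega_s=\exp\Big(-\sum_{l\in J}a_l(z_l^2-z_lz_l^s)\Big)\le1=\omega_0 .$$

*Upper bound.* Clearly $D_j\le2p_j$. Fix $z$ with $z_j\ne0$. For $s\ge1$, let $\omega_s'$ and $\ell_s'$ be the values obtained by overwriting $z_j^s$ with $z_j$. If $z_j^s\ne z_j$, then $\omega_s\le e^{-a_j}\omega_s'$. Since $\sum_{r\ne s}\omega_r\ge1\ge\omega_s'$, this gives $\hat\ell_s\le2e^{-a_j}\ell_s'$. The variable $\ell_s'$ is independent of $z_j^s$, so
$$\frac{p_j}2\sum_{s\ge1}\mathbb E[\ell_s'\mid z]=\sum_{s\ge1}\mathbb E\big[\hat\ell_s\mathbf 1\{z_j^s=z_j\}\mid z\big]\le1.$$
Therefore $D_j\le p_j\cdot2\cdot2e^{-a_j}\cdot2/p_j=8e^{-a_j}$.

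*Lower bound.* With probability at least $p_jq_0$, the support of $z$ is $\{j\}$. Independently, by Markov's inequality, with probability at least $1/2$ at most $2Np_j$ negatives have $z_j^s\ne0$. The remaining negatives have weight $e^{-a_j}$. Since $Np_j\ge1$, their logits sum to at least
$$\frac{Ne^{-a_j}/2}{1+2Np_j+Ne^{-a_j}}\ge\frac{e^{-a_j}}{8\max\{p_j,e^{-a_j}\}}.$$
Multiplying by $p_jq_0/2$ gives the bound.

On $z=0$ the logits are uniform, so $\hat q\ge q_0/2$. Changing $z_j$ from $0$ to $\pm1$ cannot increase any $\omega_s$ with $s\ge1$, so it cannot increase $1-\hat\ell_0$. Hence $\mathbb E[1-\hat\ell_0\mid z_j\ne0]\le\hat q$. ∎

### G.5 Proof of Lemma C.1

We first prove that for each $\gamma>0$ there is $C'$ such that, for all $B,a\ge0$ and all $s$,
$$\psi'(s)\le\Big(1+\frac\gamma2\Big)\frac12\int_{-1}^1\psi'(s+ta)\,dt+C's\psi(s).\tag{10}$$
Assume $s\ge0$. Choose a large absolute constant $B_0$, and then a small $\tau\le1/8$ depending on $\gamma$. We use the inequality $(1-e^{-x})/x\ge1/(1+x)$.

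*Case 1: $s\ge\tau(B+1)$.* Integrating $P'\le(B+1)P$ gives $F(s)\ge sP(s)/(1+(B+1)s)$. Thus $s\psi(s)\ge\tau^2P(s)^2/2\ge\tau^2\psi'(s)/4$.

*Case 2: $s<\tau(B+1)$ and $B\le B_0$.* By uniform continuity, $\psi'(s)\le(1+\gamma/2)P(0)^2$ for small $\tau$. On the other hand, $\psi'\ge P(0)^2$ everywhere.

*Case 3: $s<\tau(B+1)$ and $B>B_0$.* Here $s\le B/4$. On $[0,B-\sqrt3]$, both $P''$ and $P'''$ are nonnegative, because $\varphi''$ decreases on $[\sqrt3,\infty)$. Thus $\psi'''=FP'''+4PP''+3(P')^2\ge0$ there, and $\psi'$ is convex on $[-3B/4,3B/4]$. If $a\le B/2$, Jensen's inequality gives (10).

If $a>B/2$, then on the last quarter of $[s-a,s+a]$ we have
$$\psi'\ge P(s+B/4)^2\ge8P(s)^2\ge4\psi'(s).$$
The middle inequality holds for large $B_0$, since $P(s+B/4)\ge\Phi(s-3B/4)$ and $P(s)\le2\Phi(s-B)$. This proves (10).

Now let $S'=S-u_jz_j-u_lz_l$. The hypotheses give $(B+1)|u_j|=o(1)$ and $1+2(B+1)|u_l|\le5/\sigma^2$. The bound on $\psi''$ in Lemma B.1 yields
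$$\Gamma_j\le(1+o(1))\Big[\mathbb E\psi'(S')+2p_l\,\mathbb EP(|S'|+|u_l|)^2\Big].$$
In the definition of $\Gamma_l$, keep only $z_j=0$ and the half of the integral that moves away from the origin. Using $P'\le(B+1)P$,
$$\Gamma_l\ge\frac13\,\mathbb E\int_0^1P(|S'|+t|u_l|)^2\,dt\ge\frac{\sigma^2}{15}\,\mathbb EP(|S'|+|u_l|)^2.$$
The second term in the bracket is therefore $o(\Gamma_l)$.

For the first term, apply (10) with $s=S'$ and $a=|u_l|$. Both terms on its right side are nonnegative, and $z_j=z_l=0$ has probability $1-o(1)$. Hence
$$\mathbb E\psi'(S')\le(1+\gamma/2+o(1))\Gamma_l+2C'\,\mathbb E[S\psi(S)].$$
Lemma B.2 identifies the last expectation as $\bar\nu/\sigma^2$. ∎

### G.6 Proof of Lemma E.1

For $B=1$, all derivatives of $\psi$ of positive order are bounded, and $\psi'''$ decays at a Gaussian rate. Since $P'>0$ on $(0,\infty)$ and $P''(0)>0$, there is $c_1>0$ such that, for $s>0$,
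$$s\psi'(s)-\psi(s)\ge P(0)\int_0^stP'(t)\,dt\ge c_1\min\{s^3,1\}.$$

Let $S'=S-u_jz_j-u_lz_l$, $\Psi(s)=\mathbb E\psi(s+S')$ and $\Delta=\Psi-\psi$. The variable $S'$ is symmetric with variance $V\le p_1/\sigma^2=o(1)$. Thus $\Delta$ is odd, and Taylor's theorem bounds $\Delta$ and its first three derivatives by $O(V)$.

For $s\le1$, the identity $(s\Delta'-\Delta)'=s\Delta''$ and $\Delta''(0)=0$ give $|s\Delta'-\Delta|=O(Vs^3)$. For $s\ge1$, use Taylor's theorem on $|S'|\le s/2$ and Chebyshev's inequality on its complement. This gives $|\Delta'(s)|=O(V/s)$, and so $|s\Delta'-\Delta|=O(V)$. Consequently,
$$\big(\Psi(s)/s\big)'\ge\tfrac{c_1}2\min\{s,s^{-2}\}.$$
Put $v=Ra$, treating $v=0$ by continuity. Integrating over $[\max\{v,a/2\},a]$ gives
$$\frac{\Psi(a)}a-\frac{\Psi(v)}v\ge\frac{c_1}8\min\{a^2,1/a\}(1-R).\tag{11}$$

Conditioning on $z_k$ and on $z_j$, respectively, gives $\Gamma_j=\Psi(a)/a+p_kE_1$ and $\Gamma_k=\Psi(v)/v+p_jE_2$, where
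$$E_1=\frac{\Psi(a+v)+\Psi(a-v)}{2a}-\frac{\Psi(a)}a,\qquad E_2=\frac{\Psi(a+v)-\Psi(a-v)}{2v}-\frac{\Psi(v)}v .$$
Since $0\le\Psi'\le2$, we have $|E_1|\le2$.

Neither expression changes if $\Psi'(0)s$ is subtracted from $\Psi(s)$. The resulting function has Lipschitz constant $O(\min\{a^2,1\})$ on $[0,2a]$. So $E_1$ and $E_2$ are $O(\min\{a^2,1\})$, and they have Lipschitz constants of that order as functions of $R\in[1/2,1]$. They agree at $R=1$. Treating $R<1/2$ and $R\ge1/2$ separately, we obtain
$$|p_kE_1-p_jE_2|\le O\big(p_1\min\{a^2,1\}(1-R)\big)+2|p_j-p_k|\,\mathbf 1\{R\ge1/2\}.$$
Since $p_1\max\{a,1\}\le p_1/\sigma=o(1)$, the first term is absorbed by (11). ∎
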